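# Linear Identification Rules for Invalid Instruments Extend to Smooth Nonparametric Outcome Models under Full Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference with possibly invalid instruments rests on rules, such as the majority and plurality rules, that were devised for linear models. We ask which of them survive when the outcome model is nonparametric. For a control function model with a linear first stage and instruments of full support, all of them do. An arbitrary restriction on the violations identifies the effect in the linear model if and only if, imposed pointwise, it identifies a twice continuously differentiable structural function. The valid instruments may change from point to point, so every instrument may be invalid. For the majority rule on a convex support, we find the exact support condition. For compact rules under full support, the worst-case width of the identified set equals its linear-model value. Finally, consider $k$ exposures, a bounded outcome, an infinitely differentiable structural function in a Hölder ball of order $\alpha>1$, and an identifying rule made of finitely many polyhedral cones of maximal dimension $s$. Under regularity conditions on the design, a recursive estimator attains the minimax sup-norm rate $(\log n/n)^{\alpha/(2\alpha+s+2k)}$ and gives a uniformly valid confidence band without selecting instruments.

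## 1 Introduction

An instrumental variable (IV) removes unmeasured confounding if it moves the exposure, has no other path to the outcome, and is unrelated to the confounders. The last two requirements are seldom credible for every candidate. Analysts therefore adopt a weaker rule, for instance that more than half of the candidates are valid.

Such rules are well understood in linear models, where the violation of each IV is one number. In a nonlinear model the violation is a function. A direct effect may switch on above a threshold, or only at certain values of another IV. An IV can then be valid at the observed point and invalid on the way to the counterfactual one. This paper determines which rules still identify causal effects.

### 1.1 Existing works

For linear models, identification has been obtained from the majority rule (Han, 2008; Kang et al., 2016), the plurality rule (Guo et al., 2018), orthogonality of violations and IV strengths (Kolesár et al., 2015), and voting rules for several exposures (Mei et al., 2026). Conley et al. (2012) bound the violations and obtain set identification. Guo (2023) gives intervals that are robust to errors in selecting IVs.

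The closest work is Li and Guo (2020). They carry the majority rule to control function models in which the violations act through a few linear indices and a fixed majority of IVs is valid everywhere. Hartford et al. (2021) take the mode of nonlinear single-IV fits, again with a fixed valid set. Deaner (2026) shows that, with heterogeneous effects and a valid monotone majority, the median of IV coefficients is a weighted average effect. Another line of work draws identification from nonlinear features of the first stage (Guo et al., 2022; Sun et al., 2023; D'Haultfœuille et al., 2024). We know of no result for a general rule, or for a valid set that varies in an unknown way with the IV values.

Our main proof uses the flat leaves of functions with degenerate Hessian (Chern and Lashof, 1957; Hartman and Nirenberg, 1959). Raffaelli (2024) treats the associated Cauchy problem at constant rank, whereas we must let the rank vary. Our recursion is a monotone min–max scheme of the kind used for Hamilton–Jacobi equations (Evans and Souganidis, 1984; Barles and Souganidis, 1991). Its stability bound is a form of the mean value inequality of Clarke and Ledyaev (1994). Gopalan et al. (2015) use a discrete analogue, repeated majority voting, to reconstruct Boolean functions of low sensitivity.

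### 1.2 Our results and contributions

A rule is any set $\mathcal K$ of permitted violation vectors. We impose it at each point on the gradient of the structural function with respect to the IVs.

Theorem 2.1 is the main result. With a linear first stage, full support and a $C^2$ structural function, $\mathcal K$ identifies that function exactly when it identifies the linear model. No regularity of $\mathcal K$ is needed, so the plurality rule, which is not a closed set, is included. Moreover, the rule is needed only at the exposures actually received. For one exposure, a single relevant and locally valid IV, of unknown and changing identity, suffices at all other points.

Theorem 2.2 gives the exact support condition for finite unions of subspaces on convex supports. Theorem 4.1 shows that, for compact rules and full support, nonlinearity does not enlarge the worst-case identified set. Theorem 4.2 gives the minimax rate and a uniformly valid band for identifying unions of polyhedral cones, under stronger smoothness and design conditions. For the majority rule, this is also the rate of an oracle who knows a fixed valid set of the guaranteed size.

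All results concern a fixed number of continuous IVs. The paper is theoretical and has no numerical study.

### 1.3 Organization of the rest of the paper

Section 2 contains the model and the identification results. Section 3 constructs the estimator, and Section 4 gives its guarantees. Proofs are in the appendices.

## 2 Nonparametric outcome models and identifiability conditions

We observe i.i.d. outcomes $y_i\in\mathbb R$, exposures $d_i\in\mathbb R^k$ and candidate IVs $z_i\in\mathbb R^p$. Baseline covariates are omitted. The potential outcomes are $y_i^{(d)}=q(d,z_i,u_i)$, and $y_i=y_i^{(d_i)}$. Here $q$ is an unknown measurable function, and the unobserved vector $u_i$ has arbitrary dimension. As in Li and Guo (2020), the control variable is the residual of a linear working model,
$$d_i=\Gamma^\top z_i+v_i,\qquad \mathbb E[z_iv_i^\top]=0,$$
where $\mathbb E[z_iz_i^\top]$ is invertible and $\Gamma\in\mathbb R^{p\times k}$ has rank $k$. We write $\gamma$ for $\Gamma$ when $k=1$.

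The target is the conditional structural function
$$g(d,z,v)=\mathbb E[y_i^{(d)}\mid z_i=z,v_i=v]=\int q(d,z,u)\,F(du\mid z,v).$$
Integrating $g(d,z,v)-g(d',z,v)$ over the law of $v_i$ given $z_i=z$ gives the conditional average treatment effect (CATE). The data determine
$$m(z,v)=\mathbb E[y_i\mid z_i=z,v_i=v]=g(\Gamma^\top z+v,z,v).$$
We call $t=d-v-\Gamma^\top z$ the *shift*. A point $(d,z,v)$ is *factual* if $t=0$.

### 2.1 Review of identification rules in linear models

In the linear model, $g=c+d^\top\beta+z^\top\kappa+v^\top\lambda$, and $\kappa$ collects the violations. The data cannot distinguish $(\beta,\kappa,\lambda)$ from $(\beta-b,\kappa+\Gamma b,\lambda+b)$. A *rule* is a nonempty set $\mathcal K\subset\mathbb R^p$ assumed to contain $\kappa$. It identifies $\beta$ exactly when
$$\kappa\in\mathcal K\ \text{ and }\ \kappa+\Gamma b\in\mathcal K\quad\Longrightarrow\quad b=0. \tag{1}$$
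We then call $\mathcal K$ *identifying*. For $k=1$ and nonzero $\gamma_j$, three examples are:

- **Majority:** more than half of the $\kappa_j$ are zero.
- **Plurality:** zero is the unique mode of the ratios $\kappa_j/\gamma_j$.
- **Balance:** fewer than half of the ratios are positive, and fewer than half are negative.

Balance is weaker than majority. For odd $p$ it can hold with just one valid IV.

We call $\mathcal K$ *thin* if it contains no nonconstant $C^1$ curve of the form $\tau\mapsto\kappa+\Gamma b(\tau)$. Every rule that leaves at most countably many values of $\beta$ is thin. For $k=1$, this includes the rule that at least one relevant IV is valid.

### 2.2 New identifiability conditions

**Condition 2.1 (Support and smoothness).** The support of $(z_i,v_i)$ is $\overline{\mathcal Z}\times\mathcal T_v$, with $\mathcal Z$ open and convex. The function $g$ is continuous on $\mathbb R^k\times\mathcal Z\times\mathcal T_v$, and $g(d,\cdot,v)\in C^2(\mathcal Z)$ for each $(d,v)$.

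**Condition 2.2 (Local rule).** At every point, $\nabla_z g(d,z,v)\in\mathcal K$.

Let $\mathcal G(\mathcal K)$ be the class of functions satisfying both conditions. The derivative $\partial g/\partial z_j$ combines the direct effect of IV $j$ and its association with the confounders given $v_i$. We call IV $j$ *locally valid* where this derivative vanishes.

The usual control function assumption corresponds to $\mathcal K=\{0\}$. In Li and Guo (2020), $g=g^*(d\beta+z^\top\kappa,z^\top\eta,v)$ and a fixed majority of the derivatives vanish everywhere. Condition 2.2 requires neither the indices nor the fixed set.

**Example 2.1.** Let $\gamma=(1,\dots,1)^\top$ and $g=\operatorname{expit}\{d+v+A(z)\}$.

(a) Take $p\ge5$ and $A(z)=\sum_{j\ge2}\chi_j(z_1)z_j$, for smooth nonzero functions $\chi_j$ with disjoint supports. Every IV is invalid. At most two are invalid at any point, so the majority rule holds locally.

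(b) Take $p=3$, let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise, and put
$$A(z)=\chi(z_1)\chi(-z_2)+\chi(z_2)\chi(-z_3)+\chi(z_3)\chi(-z_1).$$
At most one term is nonzero at any point, and the balance rule holds locally. The gradients span $\mathbb R^3$, so no linear combination of the IVs is valid. At $z=(-1,-1,-1)^\top$ with shift $t>1$, using IV $j$ and adjusting for the other two returns $g(d,z+te_j,v)>g(d,z,v)$. All three single-IV answers are too large, and no vote among them is correct.

### 2.3 Identification of causal effects

For fixed $(d,v)$, the data reveal $f=g(d,\cdot,v)$ only on the slice
$$\Sigma=\{z\in\mathcal Z:\Gamma^\top z=d-v\}.$$
An identifying rule then determines $\nabla f$ on $\Sigma$. The difficulty is to go beyond $\Sigma$.

**Theorem 2.1 (Transfer principle).** *Let $\mathcal Z=\mathbb R^p$, and let $\mathcal K$ be any rule.*

*(a) The function $g$ is identified in $\mathcal G(\mathcal K)$ if and only if $\mathcal K$ is identifying in the linear model.*

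*(b) If $\mathcal K$ is thin, two members of $\mathcal G(\mathcal K)$ coincide whenever their values and $z$-gradients agree at all factual points. In particular, $g$ is identified if it obeys a thin rule everywhere and an identifying rule at the factual points.*

For $k=1$, property (1) makes the derivative of $f$ normal to $\Sigma$ a function of the tangential derivatives. This is a Hamilton–Jacobi equation. Its Hamiltonian is arbitrary, and for the plurality rule it is discontinuous, so the usual comparison arguments do not apply. We use instead that $\nabla f$ is constant along flat leaves. We follow each leaf until it meets either $\Sigma$ or the closure of a region of higher Hessian rank, and we argue by downward induction on the rank.

The same argument handles voting rules with the first stage of Imbens and Newey (2009).

**Corollary 2.1.** *Let $k=1$ and let $z_i$ have support $\mathbb R^p$. Replace the linear first stage by $d_i=\varphi(z_i,v_i)$, where $v_i$ is uniform on $(0,1)$ and independent of $z_i$. Suppose $\varphi$ is continuous, strictly increasing in $v$ and $C^1$ in $z$, and that along every coordinate line in $z$ it has nonzero derivative and range $\mathbb R$. Let $g$ be continuous and $C^2$ in $z$. Then $g$ is identified under the following two restrictions: some IV is locally valid at each point, and the plurality rule with $\gamma=\nabla_z\varphi(z,v)$ holds wherever $d=\varphi(z,v)$.*

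We return to the linear first stage and drop full support.

**Theorem 2.2 (Exact support condition).** *Let $\mathcal K=S_1\cup\dots\cup S_L$ be an identifying union of linear subspaces. Fix $(d,z,v)\in\mathbb R^k\times\mathcal Z\times\mathcal T_v$ with $\Sigma\neq\emptyset$. The value $g(d,z,v)$ is identified for every $g\in\mathcal G(\mathcal K)$ if and only if*
$$z\in\overline{\Sigma+S_l^\perp}\qquad\text{for } l=1,\dots,L. \tag{2}$$

The $l$-th requirement is what an oracle who knows $\nabla_zg\in S_l$ would need. For the majority rule on a bounded box, (2) says that every majority of the IVs can produce the shift $t$ without leaving the closed box.

**Remark 2.1 (Smoothness cannot be dropped).** Let $\gamma=(1,\dots,1)^\top$. The Lipschitz function $g=\{\min_jz_j-(d-v)/p\}_+$ has at most one locally invalid IV at almost every point. It vanishes at all factual points, so it cannot be distinguished from $g=0$.

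## 3 Methodology: recursive estimation

Let $\mathcal K$ be a known finite union of closed polyhedral cones, with linear spans $S_1,\dots,S_L$, and put $s=\max_l\dim S_l$. Examples are the rule that at most $s$ IVs are invalid, and the balance rule with known first-stage signs. Define the identification strength
$$\sigma(\Gamma)=\min_{\|b\|=1}\operatorname{dist}(\Gamma b,\mathcal K-\mathcal K).$$
It is positive exactly when $\mathcal K$ is identifying. For $k=1$ and at most $s$ invalid IVs, $\sigma^2$ is the sum of the $p-2s$ smallest $\gamma_j^2$.

The method uses the constants $\alpha,c_0,\sigma_0$ of Condition 4.1 below. Set
$$D=s+2k,\qquad h=(\log n/n)^{1/(2\alpha+D)},\qquad \epsilon_n=h^\alpha,\qquad J=p+k+2.$$
Split the sample into $J+2$ folds $I_{-1},I_0,\dots,I_J$ of nearly equal size.

### 3.1 Step 1: estimation of the first stage

Compute the least squares estimator $\widehat\Gamma$ on $I_{-1}$, and let $\widehat x_i=(z_i,d_i-\widehat\Gamma^\top z_i)$. On $I_0$, estimate the density of $\widehat x_i$ with a smooth compactly supported kernel and bandwidth $(\log n/n)^{1/J}$. Let $\widehat\pi$ be this estimate, truncated below at $c_0$.

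### 3.2 Step 2: estimation of the reduced form

Let $E_l=(\operatorname{col}\widehat\Gamma+S_l)^\perp$. Let $\nu_l$ be the uniform law on the centered ball of radius $1/(2JL)$ in $E_l$; it is the point mass $\delta_0$ if $E_l=\{0\}$. Let $K$ be a smooth kernel supported in the unit ball of $\mathbb R^{p+k}$, with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. With $K_h=h^{-p-k}K(\cdot/h)$, define
$$\nu=\delta_0-(\delta_0-\nu_1)*\cdots*(\delta_0-\nu_L),\qquad \overline K=\nu*K_h,$$
where $\nu$ acts on the $z$ coordinates. This combines partial means (Newey, 1994) by inclusion–exclusion.

Start from $\widehat\mu_0=0$. For $j=1,\dots,J$, let $\widehat\mu_j(x)$ be the truncation to $[0,1]$ of
$$(\overline K*\widehat\mu_{j-1})(x)+\frac1{|I_j|}\sum_{i\in I_j}\overline K(x-\widehat x_i)\,\frac{y_i-\widehat\mu_{j-1}(\widehat x_i)}{\widehat\pi(\widehat x_i)}. \tag{3}$$
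Each round is a doubly robust correction. Repeating it removes the effect of the slowly converging $\widehat\pi$.

### 3.3 Step 3: inference for the structural function

We divide the shift into $M$ small steps and solve a linear problem at each one. For a nonempty compact convex set $\mathcal A\subset\{a:\Gamma^\top a=t\}$, define
$$(\mathcal Rf)(z)=\inf_{\kappa\in\mathcal K}\ \sup_{a\in\mathcal A}\ \{f(z+a/M)-\kappa^\top a/M\}. \tag{4}$$
By convexity, $(\mathcal R^Mf)(z)$ uses $f$ only on $z+\mathcal A$, which consists of factual points.

Under the balance rule, and hence under the majority rule, one may instead use
$$(\mathcal Rf)(z)=\operatorname*{Median}_{1\le j\le p}\ f\Big(z+\frac{t\,e_j}{M\gamma_j}\Big). \tag{5}$$
In this case $\mathcal A$ is the simplex with vertices $te_j/\gamma_j$. For $M=1$, (5) is the ordinary median of single-IV answers, which fails in Example 2.1(b).

To estimate $g(d,z,v)$, put
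$$\widehat t=d-v-\widehat\Gamma^\top z,\qquad \widehat{\mathcal A}=\{a:\widehat\Gamma^\top a=\widehat t,\ \|a\|\le2\|\widehat t\|/\sigma_0\}.$$
Take $M\ge\epsilon_n^{-1/\min(\alpha-1,1)}$, use $\widehat{\mathcal A}$ in (4), and set
$$\widehat g(d,z,v)=\{\mathcal R^M\widehat\mu_J(\cdot,v)\}(z).$$
If $\sigma(\widehat\Gamma)<\sigma_0/2$, set $\widehat g=0$.

## 4 Theoretical justifications

### 4.1 Stability and partial identification

In this subsection $\mathcal K$ need not be polyhedral or identifying. Define
$$\rho(\mathcal A)=\sup_{\kappa,\kappa'\in\mathcal K}\ \min_{a\in\mathcal A}a^\top(\kappa-\kappa')\ \ge 0.$$

**Lemma 4.1.** *Suppose $\rho(\mathcal A)<\infty$. Let $f$ be $C^1$, with gradient in $\mathcal K$, near the convex hull of $z$ and $z+\mathcal A$. Let $\omega$ be the modulus of continuity of $\nabla f$ on this hull. Put $\bar a=\max_{a\in\mathcal A}\|a\|$ and $\eta_M=\bar a\,\omega(\bar a/M)$. If $|\widetilde f-f|\le\epsilon$ on $z+\mathcal A$, then the recursion (4) satisfies*
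$$-\epsilon-\eta_M\ \le\ f(z)-(\mathcal R^M\widetilde f)(z)\ \le\ \rho(\mathcal A)+\epsilon+\eta_M.$$
*Under the balance rule, the same holds for (5) with $0$ in place of $\rho(\mathcal A)$.*

Thus errors in the reduced form are not amplified, however many steps are taken. With $\epsilon=0$ and $M\to\infty$, (5) is an explicit identification formula for both parts of Example 2.1.

**Theorem 4.1.** *Let $\mathcal Z=\mathbb R^p$, let $\mathcal K$ be compact, and put $W(t)=\max\{b^\top t:\Gamma b\in\mathcal K-\mathcal K\}$. If the reduced forms of $g_1,g_2\in\mathcal G(\mathcal K)$ satisfy $\sup|m_1-m_2|\le\epsilon$, then*
$$|g_1(d,z,v)-g_2(d,z,v)|\le\epsilon+W(d-v-\Gamma^\top z).$$
*At each point, equality is attained by a pair of linear models.*

For example, suppose that $\nabla_z g$ is bounded and that at each point a majority of IVs satisfy $|\partial g/\partial z_j|\le\delta|\gamma_j|$. Then the identified set for $g(d,z,v)$ has width at most $2\delta|t|$.

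### 4.2 Minimax rate and uniform coverage

Let $\mathcal K$ be as in Section 3. Fix $\alpha>1$, $C_0\ge1$ and $c_0,\sigma_0,R>0$. Let $\mathcal B$ be the centered ball of radius $R$ in $\mathbb R^{p+2k}$, and put $R_1=R+2(C_0+3)R/\sigma_0$.

**Condition 4.1 (Regularity).**

(a) The vector $(z_i,v_i)$ has sub-Gaussian norm at most $C_0$. Also $\lambda_{\min}(\mathbb E[z_iz_i^\top])\ge c_0$, $\|\Gamma\|\le C_0$ and $\sigma(\Gamma)\ge\sigma_0$.

(b) On the centered ball of radius $R_1+3$, the vector $(z_i,v_i)$ has a $C_0$-Lipschitz density with values in $[c_0,C_0]$.

(c) The outcome and $g$ take values in $[0,1]$. The function $g$ is infinitely differentiable on $\mathbb R^{p+2k}$, has Hölder norm of order $\alpha$ at most $C_0$, and satisfies $\nabla_zg\in\mathcal K$.

Derivatives of order above $\alpha$ need not be bounded. Let $\mathcal P$ be the class of models satisfying Condition 4.1. Below, $c$ and $C$ are positive constants depending only on $p,k,\mathcal K$, the kernels and the constants just fixed.

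**Theorem 4.2.** *(a) For all large $n$,*
$$\inf_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\sup_{\mathcal B}|\widehat g-g|\le C\epsilon_n\Big)\ge1-\frac1n,\qquad \epsilon_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+s+2k)}.$$
*The same bound holds for the median recursion (5), computed with $\widehat\gamma$ and $\widehat t$, over the models in which $\mathcal K$ implies the balance rule and $\min_j|\gamma_j|\ge\sigma_0$.*

*(b) Suppose Condition 4.1(a,b) admits $(z_i,v_i)\sim N(0,I)$ with some $\Gamma$. Then, for all large $n$,*
$$\inf_{\widetilde g}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\sup_{\mathcal B}|\widetilde g-g|\ge c\epsilon_n\Big)\ge\frac12,$$
*where the infimum is over all estimators. This holds even if the outcome is binary, $\Gamma$ is known, and $\nabla_zg$ is known to lie in one given $s$-dimensional cone of $\mathcal K$.*

Hence $\widehat g\pm C\epsilon_n$ is a uniformly valid band whose width has the optimal order. No lower bound on the nonzero violations is assumed. If at most $s$ IVs are invalid at each point, the exponent does not involve $p$, although $g$ may depend on all $p$ IVs.

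The band uses the class constants, and $C$ can grow quickly with $p$. The optimality claim concerns $g$. Averages of $g$ over $v$ within $\mathcal B$ inherit the upper bound, but we do not determine their minimax rate.

## Appendix A. Proofs of the identification results

### A.1 Flat leaves

The first lemma is classical (Chern and Lashof, 1957; Hartman and Nirenberg, 1959). We include a proof for $C^2$ functions.

**Lemma A.1.** *Let $\Omega\subset\mathbb R^p$ be open, $f\in C^2(\Omega)$ and $H=\nabla^2f$. Suppose $\operatorname{rank}H\le r$ on an open set $O\subset\Omega$. Let $z_0\in O$ have $\operatorname{rank}H(z_0)=r$, and put $N=\ker H(z_0)$.*

*(a) Near $z_0$, the level set of $\nabla f$ through $z_0$ coincides with $z_0+N$, and $\ker H=N$ on it.*

*(b) If $z_1\in\Omega\cap(z_0+N)$ and $[z_0,z_1)\subset O$, then $\nabla f$ is constant and $\ker H=N$ on the closed segment $[z_0,z_1]$.*

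*Proof.* Let $P$ be the orthogonal projection on $N^\perp$, and define
$$\Phi(z)=P\nabla f(z)+(I-P)z. \tag{6}$$
Its derivative at $z_0$ is $H(z_0)+I-P$, which is invertible. So $\Phi$ is a $C^1$ diffeomorphism from a neighborhood of $z_0$ in $O$ onto a product of balls in $N^\perp\times N$. Write its inverse as $(\xi,b)\mapsto a(\xi,b)+b$, with $a\in N^\perp$.

On this neighborhood $PH$ has rank $r$, so $\ker PH=\ker H$. Hence $\nabla f$ does not depend on $b$. Write $\nabla f=\psi(\xi)$. The range of $H$ is that of $D\psi(\xi)$. Since $H$ is symmetric, $\ker H$ also depends on $\xi$ alone. This kernel is the tangent space of the graph of $a(\xi,\cdot)$, so $a(\xi,\cdot)$ is affine. At $\xi_0=P\nabla f(z_0)$ the tangent space is $N$. This proves (a).

Since $a$ is affine in $b$, so is $\partial_\xi a$. Differentiating $P\nabla f(a+b)=\xi$ shows that $\partial_\xi a(\xi_0,b)$ is the inverse of $H|_{N^\perp}$. Thus this inverse is locally affine along $z_0+N$.

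Let $z_\tau=z_0+\tau(z_1-z_0)$. Let $\tau_1>0$ be the supremum of those $\tau\le1$ for which the conclusion of (b) holds on $[z_0,z_\tau]$. The preceding argument applies at every $z_\tau$ with $\tau<\tau_1$. So $(H(z_\tau)|_{N^\perp})^{-1}$ is affine on $[0,\tau_1)$, and therefore bounded. By continuity, $H(z_{\tau_1})$ vanishes on $N$ and is invertible on $N^\perp$, so the conclusion holds at $\tau_1$. If $\tau_1<1$, part (a) would extend it further. Hence $\tau_1=1$. ∎

### A.2 A uniqueness theorem

Let $\Omega$ be open and convex, and let $\Sigma\subset\Omega$ be a $C^1$ submanifold. We say that $f\in C^2(\Omega)$ *reaches* $\Sigma$ if the following holds for a dense set of $z\in\Omega$. With $N=\ker\nabla^2f(z)$, there is a point $z'\in\Sigma\cap(z+N)$ such that $N+T_{z'}\Sigma=\mathbb R^p$.

**Proposition A.1.** *If $f_1$ and $f_2$ reach $\Sigma$ and have the same values and gradients on $\Sigma$, then $f_1=f_2$ on $\Omega$.*

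*Proof.* Let $H_i=\nabla^2f_i$. The sets
$$U_r=\{z\in\Omega:\max_i\operatorname{rank}H_i(z)\ge r\}$$
are open, with $U_{p+1}=\emptyset$ and $U_0=\Omega$. We prove $f_1=f_2$ on $U_r$ by downward induction.

Assume equality on $U_{r+1}$, and let $F$ be the closure of $U_{r+1}$ in $\Omega$. Values, gradients and Hessians agree on $F$. On the open set $O=\Omega\setminus F$, both ranks are at most $r$. The set $\{z\in O:\operatorname{rank}H_1(z)=r\}$ is open. By continuity and symmetry, it suffices to prove $f_1(z_0)=f_2(z_0)$ when $z_0$ lies in this set and in the dense set for $f_1$.

Let $N=\ker H_1(z_0)$, and take $z'\in\Sigma\cap(z_0+N)$ as in the definition. Let $z_*$ be the first point of $[z_0,z']$ in $F$, or $z'$ if there is none. If $z_*=z_0$, then $z_0\in\Sigma$ and we are done. Otherwise $[z_0,z_*)\subset O$. Lemma A.1(b) shows that $\nabla f_1$ equals a constant $\kappa$ on $[z_0,z_*]$, and that $\ker H_1(z_*)=N$.

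*Step 1: $\ker H_2(z_*)=N$.* This is clear if $z_*\in F$. Otherwise $z_*=z'\in O$. Differentiating $\nabla f_1=\nabla f_2$ along $\Sigma$ shows that the two Hessians at $z'$ agree on $T=T_{z'}\Sigma$. Since $N+T=\mathbb R^p$,
$$H_2(z')T=H_1(z')T=N^\perp.$$
The rank of $H_2(z')$ is at most $r$. So its range is $N^\perp$ and its kernel is $N$. In both cases, the values and gradients of $f_1$ and $f_2$ also agree at $z_*$.

*Step 2: a level curve of $\nabla f_2$ leaves $z_*$ inside $O$.* Define $\Phi_i$ from $f_i$ by (6). By Step 1, both maps are $C^1$ diffeomorphisms on a small ball around $z_*$, and they agree at $z_*$. For small $\tau\ge0$, define two curves in this ball,
$$\ell(\tau)=z_*+\tau(z_0-z_*),\qquad c(\tau)=\Phi_2^{-1}(\Phi_1(\ell(\tau))).$$
Suppose $c(\tau)\in F$ for some small $\tau>0$. Then
$$\Phi_1(c(\tau))=\Phi_2(c(\tau))=\Phi_1(\ell(\tau)),$$
so $c(\tau)=\ell(\tau)\in O$, a contradiction. Hence $c(\tau)\in O$ for all small $\tau>0$.

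At these points $H_2$ has rank at most $r$ and $PH_2$ has rank $r$, so the two matrices have the same kernel. Since $P\nabla f_2(c(\tau))=P\kappa$, we get $c'(\tau)\in\ker H_2(c(\tau))$. Thus $\nabla f_2(c(\tau))=\kappa$.

*Step 3: this curve is the segment.* By Lemma A.1(a), $\ker H_2(c(\tau))$ is locally constant in $\tau>0$. It therefore equals one subspace $N'$ of dimension $p-r$. Letting $\tau\downarrow0$ gives $N'\subset\ker H_2(z_*)=N$, so $N'=N$. Therefore $Pc(\tau)=Pz_*=P\ell(\tau)$. The definition of $c$ gives $(I-P)c=(I-P)\ell$. Hence $c=\ell$.

Now apply Lemma A.1(b) to $f_2$ on $[\ell(\tau),z_0]$ for a small $\tau>0$. It follows that $\nabla f_2=\kappa=\nabla f_1$ on all of $[z_*,z_0]$. The values agree at $z_*$, so they agree at $z_0$. ∎

### A.3 Proof of Theorem 2.1

(b) Fix $(d,v)$, and let $f=g(d,\cdot,v)$ for some $g\in\mathcal G(\mathcal K)$. Put $H=\nabla^2f$. The slice $\Sigma$ is an affine space with direction $T=(\operatorname{col}\Gamma)^\perp$. Let $Q$ be the orthogonal projection on $T$. We show that $f$ reaches $\Sigma$.

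Rank is lower semicontinuous, so the rank of $QH$ is locally constant on a dense open set. Take $z$ in that set, and suppose that $e\in\ker QH(z)\setminus\ker H(z)$. By the constant rank theorem, $Q\nabla f$ is constant along some $C^1$ curve through $z$ with velocity $e$. Along it, $\nabla f$ traces a nonconstant $C^1$ curve in $\mathcal K\cap(\nabla f(z)+\operatorname{col}\Gamma)$. This contradicts thinness.

Hence $\ker QH(z)=\ker H(z)=:N$. Equivalently, $N^\perp\cap T^\perp=\{0\}$, that is, $N+T=\mathbb R^p$. So $z+N$ meets $\Sigma$, and $f$ reaches $\Sigma$. Proposition A.1 gives the first claim.

If two models generate the same data, their sections $f_1,f_2$ agree on $\Sigma$ by continuity. There $\nabla f_1-\nabla f_2\in\operatorname{col}\Gamma$, so an identifying rule forces $\nabla f_1=\nabla f_2$. This gives the second claim.

(a) An identifying rule is thin, so sufficiency follows from (b). Conversely, suppose $\kappa,\kappa+\Gamma b\in\mathcal K$ with $b\ne0$. The functions $z^\top\kappa$ and $z^\top\kappa-b^\top(d-v-\Gamma^\top z)$ belong to $\mathcal G(\mathcal K)$ and agree at factual points. With the same additive noise they generate the same data. ∎

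### A.4 Proof of Corollary 2.1

The function $\varphi$ is the conditional quantile function of $d_i$, so $\varphi$ and $v_i$ are identified. Fix $(d,v)$. Two observationally equivalent sections agree on the $C^1$ hypersurface $\Sigma=\{z:\varphi(z,v)=d\}$. Their gradients there differ by a multiple of $\nabla_z\varphi$, and the plurality rule makes them equal.

For either section $f$, the finitely many closed sets $\{\partial_jf=0\}$ cover $\mathbb R^p$. The union of their interiors is therefore dense. At a point $z$ of the $j$-th interior, $e_j\in\ker\nabla^2f(z)$. By assumption, the line $z+\mathbb Re_j$ meets $\Sigma$ transversally. So $f$ reaches $\Sigma$, and Proposition A.1 applies. ∎

### A.5 Proof of Theorem 2.2

By (1), $S_l\cap\operatorname{col}\Gamma=\{0\}$. Hence $S_l^\perp+T=\mathbb R^p$, and $\Sigma+S_l^\perp$ is open and convex.

*Sufficiency.* The set $\Omega=\mathcal Z\cap\bigcap_l(\Sigma+S_l^\perp)$ is open and convex, and it contains $\Sigma$. For any section $f$, the interiors of the sets $\{\nabla f\in S_l\}$ have dense union. On the $l$-th interior, $S_l^\perp\subset\ker\nabla^2f$. So $f$ reaches $\Sigma$ in $\Omega$. As in Section A.3, two observationally equivalent sections have the same values and gradients on $\Sigma$, and thus agree on $\Omega$. Under (2), the open segment from $z$ to a point of $\Sigma$ lies in $\Omega$. Continuity gives equality at $z$.

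*Necessity.* Suppose (2) fails for some $l$, and let $P$ be the orthogonal projection on $S_l$. The set
$$A=\{(\Gamma^\top z',Pz'):z'\in\mathcal Z\}$$
is open and convex in $\mathbb R^k\times S_l$. The point $(d-v,Pz)$ is not in $\overline A$. Otherwise the open segment from it to $(d-v,Pz^0)$, with $z^0\in\Sigma$, would lie in $A$. That would give $Pz\in\overline{P\Sigma}$, which is the $l$-th requirement in (2).

Choose a smooth $\chi$ with values in $[0,1]$ that equals one at this point and vanishes on $\overline A$. The binary outcome models with $g_1=1/2$ and $g_2(d',z',v')=1/2+\chi(d'-v',Pz')/4$ both have $z$-gradients in $S_l$. They generate the same data and differ at $(d,z,v)$. ∎

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* Let $z'\in z+(j/M)\mathcal A$ with $0\le j<M$, and put $\kappa^*=\nabla f(z')$. For $a\in\mathcal A$,
$$|f(z'+a/M)-f(z')-a^\top\kappa^*/M|\le\eta_M/M.$$
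Since $\kappa^*\in\mathcal K$,
$$-\rho(\mathcal A)\le\inf_{\kappa\in\mathcal K}\max_{a\in\mathcal A}a^\top(\kappa^*-\kappa)\le0.$$
Therefore
$$f(z')-\{\rho(\mathcal A)+\eta_M\}/M\ \le\ (\mathcal Rf)(z')\ \le\ f(z')+\eta_M/M.$$
The operator $\mathcal R$ preserves order and commutes with adding constants. Apply it $M$ times to $f-\epsilon\le\widetilde f\le f+\epsilon$ to obtain the claim. The operator (5) has the same two properties, and under balance the median of $t\kappa_j^*/\gamma_j$ is zero. ∎

*Proof of Theorem 4.1.* Let $a_0=\Gamma(\Gamma^\top\Gamma)^{-1}t$ and $\mathcal A_\lambda=\{a_0+e:e\in T,\ \|e\|\le\lambda\}$, with $T$ and $Q$ as in Section A.3. Then
$$\rho(\mathcal A_\lambda)=\max_{\delta\in\mathcal K-\mathcal K}\{a_0^\top\delta-\lambda\|Q\delta\|\}\ge0.$$
The maximizers $\delta_\lambda$ are bounded, so $Q\delta_\lambda\to0$ as $\lambda\to\infty$. Every limit point has the form $\Gamma b\in\mathcal K-\mathcal K$, and $a_0^\top\Gamma b=t^\top b$. Hence $\limsup_\lambda\rho(\mathcal A_\lambda)\le W(t)$.

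Apply Lemma 4.1 to each of $f_i=g_i(d,\cdot,v)$, taking $\widetilde f=f_2$ both times. Subtracting and letting $M\to\infty$ gives $f_1(z)-f_2(z)\le\epsilon+\rho(\mathcal A_\lambda)$. Let $\lambda\to\infty$, and then exchange $f_1$ and $f_2$.

For equality, let $b$ attain $W(t)$, with $\Gamma b=\kappa-\kappa'$ for $\kappa,\kappa'\in\mathcal K$. Take $g_2=z^\top\kappa$ and $g_1=g_2+\epsilon+b^\top(d-v-\Gamma^\top z)$. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Upper bound

*First stage.* By Bernstein's inequality, $\|\widehat\Gamma-\Gamma\|\le C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$. Condition on $I_{-1}$ and on this event. Since $\sigma$ is 1-Lipschitz, for large $n$ we have $\sigma(\widehat\Gamma)\ge\sigma_0/2$ and $\|\widehat\Gamma\|\le C_0+1$. Define
$$\mu(z,v)=g(\widehat\Gamma^\top z+v,z,v),\qquad \widetilde\mu(z,v)=g\big(\widehat\Gamma^\top z+v,\,z,\,v+(\widehat\Gamma-\Gamma)^\top z\big).$$
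In the other folds, $\widetilde\mu$ is the regression of $y_i$ on $\widehat x_i$. Let $B_j$ be the centered ball of radius $R_1+1-j/J$ in $\mathbb R^{p+k}$. On $B_0$ we have $|\widetilde\mu-\mu|\le C\epsilon_n$.

The density $\pi$ of $\widehat x_i$ is a small shear of that of $(z_i,v_i)$. On the ball of radius $R_1+2$ it is Lipschitz, with values in $[c_0,C_0]$. Its estimator has bias at most $C\zeta_n$, where $\zeta_n=(\log n/n)^{1/J}$. Bernstein's inequality on a grid of polynomial size bounds the stochastic error by $C\{\log n/(n\zeta_n^{p+k})\}^{1/2}=C\zeta_n$. So, with probability at least $1-n^{-2}$,
$$\sup_{B_0}|\pi/\widehat\pi-1|\le C\zeta_n. \tag{7}$$

*A reproducing identity.* Fix $v$. At each point, $\nabla_z\mu=\widehat\Gamma\nabla_dg+\nabla_zg$ is orthogonal to some $E_l$. The interiors of the $L$ corresponding closed sets have dense union. For any $w_l\in E_l$, the derivative $\partial_{w_1}\cdots\partial_{w_L}\mu$ vanishes on each interior, and by continuity it vanishes everywhere. Integration shows that the mixed difference of $\mu$ with steps $w_1,\dots,w_L$ is zero. Averaging over independent $w_l\sim\nu_l$ gives
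$$\nu*\mu=\mu.$$

The measure $\nu$ is a signed sum of $2^L-1$ probability measures, each having some $\nu_l$ as a convolution factor. Since $\dim E_l\ge p-k-s$, each of them gives mass at most $Ch^{p-k-s}$ to any ball of radius $h$. Consequently
$$\|\overline K\|_1\le C,\qquad \|\overline K\|_\infty\le Ch^{-D},\qquad |\overline K*\mu-\mu|=|K_h*\mu-\mu|\le Ch^\alpha. \tag{8}$$
Also $\overline K$ is $Ch^{-p-k-1}$-Lipschitz. For large $n$ it is supported in the ball of radius $1/J$.

*The corrections.* Let $\Delta_j=\sup_{B_j}|\widehat\mu_j-\mu|$, so that $\Delta_0\le1$. Given the earlier folds, the mean of (3) is
$$\overline K*\mu+\overline K*\big[(\mu-\widehat\mu_{j-1})(\pi/\widehat\pi-1)\big]+\overline K*\big[(\widetilde\mu-\mu)\pi/\widehat\pi\big].$$
By (7) and (8), on $B_j$ this is within $C\epsilon_n+C\zeta_n\Delta_{j-1}$ of $\mu$.

The summands in (3) are bounded by $Ch^{-D}$. Their variance is at most $C\|\overline K\|_\infty\|\overline K\|_1\le Ch^{-D}$. Apply Bernstein's inequality on a grid of polynomial size, and use the Lipschitz bound between grid points. With probability at least $1-n^{-2}$, the deviation from the mean is at most
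$$C\sqrt{\frac{\log n}{nh^D}}+\frac{C\log n}{nh^D}\le C\epsilon_n,$$
uniformly on $B_j$. Truncation cannot increase the error. Thus $\Delta_j\le C\epsilon_n+C\zeta_n\Delta_{j-1}$, and
$$\Delta_J\le C\epsilon_n+C\zeta_n^J\le C\epsilon_n.$$

*The recursion.* Let $\delta\in\mathcal K-\mathcal K$. The whole line $\mathbb R\delta$ lies in $\mathcal K-\mathcal K$. Let $G$ be the matrix obtained by projecting the columns of $\widehat\Gamma$ on $\delta^\perp$. Then
$$\|Gb\|=\operatorname{dist}(\widehat\Gamma b,\mathbb R\delta)\ge\sigma_0\|b\|/2.$$
So $a=G(G^\top G)^{-1}\widehat t$ belongs to $\widehat{\mathcal A}$ and satisfies $a^\top\delta=0$. Hence $\widehat{\mathcal A}$ is nonempty and $\rho(\widehat{\mathcal A})=0$.

For $(d,z,v)\in\mathcal B$ we have $\|\widehat t\|\le(C_0+3)R$. Every $z'\in z+\widehat{\mathcal A}$ therefore satisfies $(z',v)\in B_J$, and also $\mu(z',v)=g(d,z',v)$. Lemma 4.1, applied with $\widehat{\mathcal A}$, gives
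$$|\widehat g(d,z,v)-g(d,z,v)|\le \Delta_J+CM^{-\min(\alpha-1,1)}\le C\epsilon_n.$$

For the median version, each $\widehat\gamma_j$ has the sign of $\gamma_j$ and absolute value at least $\sigma_0/2$. The balance rule therefore also holds relative to $\widehat\gamma$, and the simplex lies in $\widehat{\mathcal A}$. The same bound follows. The excluded events have total probability at most $(J+2)n^{-2}\le1/n$. ∎

### C.2 Lower bound

Use the Gaussian design. Let $\mathcal C$ be an $s$-dimensional cone of $\mathcal K$, with span $S$, and let $P$ be the orthogonal projection on $S$. Take $\kappa_0$ in the relative interior of $\mathcal C$. Since $S=\mathcal C-\mathcal C$ and $\sigma(\Gamma)>0$, we have $S\cap\operatorname{col}\Gamma=\{0\}$. So $(d_i,Pz_i,v_i)$ has a bounded density on the $D$-dimensional space $\mathbb R^k\times S\times\mathbb R^k$.

Choose $N_n\asymp h^{-D}$ points $\xi_j$ of this space that lie in $\mathcal B$ and are $2h$ apart. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. For a small $c_1>0$, define
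$$g_0=\tfrac12+c_1\arctan(\kappa_0^\top z),\qquad g_j=g_0+c_1h^\alpha\chi\big(\{(d,Pz,v)-\xi_j\}/h\big).$$
These functions take values in $[1/4,3/4]$ and satisfy the Hölder bound.

The gradient $\nabla_zg_0$ is a positive multiple of $\kappa_0$, so it lies in $\mathcal C$. On the support of a bump, $\kappa_0^\top z=\kappa_0^\top Pz$ is bounded. There $\nabla_zg_0$ stays in a compact subset of the relative interior of $\mathcal C$. The bump adds a vector of $S$ of length $O(h^{\alpha-1})$. Thus $\nabla_zg_j\in\mathcal C$ for large $n$.

Let $y_i^{(d)}=\mathbf 1\{u_i'\le g_j(d,z_i,v_i)\}$, with $u_i'$ an independent uniform variable. These models belong to $\mathcal P$. The $g_j$ are at least $c_1\epsilon_n$ apart in the sup norm on $\mathcal B$. For small $c_1$, the laws of the sample satisfy
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le Cc_1^2nh^{2\alpha+D}=Cc_1^2\log n\le\tfrac1{16}\log N_n.$$

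We use Theorem 2.5 of Tsybakov (2009). Suppose $N+1\ge3$ hypotheses are pairwise $2\delta$ apart and $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le a\log N$, with $0<a<1/8$. Then every estimator errs by at least $\delta$, under one of them, with probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2a-\sqrt{2a/\log N}\Big).$$
With $a=1/16$ and $N=N_n\to\infty$, this eventually exceeds $1/2$. ∎
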